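\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\M{\mathbf{M}}
\def\Hk{\mathbf{H}}
\def\Sp{\mathbf{S}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\K{\mathbf{K}}
\def\si{\mathbf{\Sigma}}
\def\vv{\mathbf{v}}
\def\p{\mathbf{p}}
\def\e{\mathbf{e}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\hgt}{ht}

\begin{document}
\title[A determinant inequality]{A sharp determinant inequality for non Gaussian integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $g$ be a sum of squares of forms of degree $d$ in $n$ variables, with Gram matrix $\si$. We prove that $\int\exp(-g)$ is at most an explicit constant times a negative power of $\det\si$, with equality exactly when $\si^{-1}$ is the matrix of moments of degree $2d$ of a centered Gaussian measure. In dual form: for all $n$ and $d$, centered ellipsoids are the only sets of given volume that minimize the determinant of the moment matrix, and the bound on entropy by the determinant of the covariance has a sharp analogue in every even degree. This identifies all maximizers of a function introduced by Lasserre. For binary forms we identify all its critical points. Letting $d\to\infty$, we obtain the best degree-free bound on the volume of an intersection of $n$ sublevel sets in terms of a resultant. We also obtain the sharp inequality between the height of a projective space and the volume of its real points, previously known for the line.
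\end{abstract}

\maketitle

\section{Introduction}

The Gaussian integral is given by a determinant:
\begin{equation}\label{gauss}
\int_{\R^n}\exp(-\x^T\si\x)\,d\x\,=\,\pi^{n/2}(\det\si)^{-1/2}.
\end{equation}
If the quadratic form is replaced with a positive form $g$ of degree $2d$, the integral remains a constant multiple of the volume of $\{g\leq1\}$; see Morozov and Shakirov \cite{MS} and Lasserre \cite{Las}. However, it becomes a transcendental function of the invariants of $g$, explicitly known in very few cases. We show that (\ref{gauss}) survives in every degree and every dimension as a {\it sharp inequality}.

Let $\vv_d(\x)$ list the $\ell=\binom{n+d-1}{d}$ monomials of degree $d$, and let $g_\si:=\vv_d^T\si\vv_d$ with $\si$ positive definite. Lasserre \cite[\S2]{Las} compared the integral with the determinant through the function
\begin{equation}\label{theta}
\theta_d(\si)\,:=\,(\det\si)^k\int_{\R^n}\exp(-k\,g_\si)\,d\x,\qquad k:=\frac{n}{2d\ell},
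\end{equation}
which is constant when $d=1$. Its critical points are the matrices with a {\it Gaussian-like property}: $\si^{-1}$ is the moment matrix of the probability density proportional to $\exp(-kg_\si)$. Their existence was left open in \cite{Las}. Later, Kozhasov and Lasserre \cite[Theorem 1.5, Remark 1.6]{KL} showed that powers of quadratic forms provide critical points, and asked whether there are others. To our knowledge it was not known whether $\theta_d$ is even bounded. The question has a practical side, because maximizing $\det\si$ is a common heuristic substitute for minimizing the volume of a sublevel set \cite{MLB,AHMS}.

For Hermitian sums of squares on $\C^n$, the analogous critical points are anticanonically balanced metrics \cite{Don,BBGZ}. There, a theorem of Berndtsson \cite{Bern} makes the logarithm of the function concave along geodesics, so that every critical point is a maximizer. Berman \cite{Ber09} used the same theorem to prove sharp inequalities for Toeplitz determinants. Over the reals this concavity is false (Remark \ref{noconvex}), and a different argument is needed.

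\subsection*{Contribution}

(a) {\bf The inequality:} For all $n$ and $d$ we prove that
\begin{equation}\label{intro-main}
\int_{\R^n}\exp(-g_\si)\,d\x\,\leq\,\Gamma\Big(1+\frac{n}{2d}\Big)\,\kappa_{n,d}\,(\det\si)^{-k}
\end{equation}
with an explicit constant $\kappa_{n,d}$. Equality holds if and only if $\si^{-1}$ is the moment matrix of a centered Gaussian measure (Theorem \ref{th-main}).

(b) {\bf Moment matrices, volume and entropy:} Among sets $\K$ of given volume, the determinant of $\int_\K\vv_d\vv_d^T\,d\x$ is minimized by centered ellipsoids only. Among random vectors $X$ with given $\det\E[\vv_d(X)\vv_d(X)^T]$, the entropy is maximized only by densities proportional to $\exp(-\Vert\A\x\Vert^{2d})$. For $d=1$ these are the classical inequalities of Blaschke (see \cite{MP}) and of Shannon. In that case a linear change of variables turns the moment matrix into the identity, a reduction which is unavailable when $d\geq2$. The affine moment-entropy inequalities of Lutwak, Yang and Zhang \cite{LYZ} are of a different kind: they measure higher moments by the volume of an auxiliary convex body, and not by a determinant.

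(c) {\bf The Gaussian-like property:} The critical points found in \cite{KL} are exactly the global maximizers of $\theta_d$, and no other critical point is close to them. When $n=2$ there is no other critical point at all, which answers the question of \cite{KL} for binary forms. When $n\geq3$ we do not exclude distant critical points with a smaller value.

(d) {\bf Resultants:} For real forms $F_1,\ldots,F_n$ of degrees $q_1,\ldots,q_n$,
\[\vol\{\x\in\R^n:\max_i\vert F_i(\x)\vert\leq1\}\,\leq\,\kappa_n\,\vert\Res(F_1,\ldots,F_n)\vert^{-1/(q_1\cdots q_n)},\]
and we find the best constant $\kappa_n$ valid for all degrees. For instance, $\kappa_2=2\pi$ and $\kappa_3=8\pi e/3$.

(e) {\bf Heights:} Berman \cite[\S5.2]{Ber23} conjectured that on a K-semistable Fano variety the volume of the {\it real} points is bounded in terms of the height. He settled the case of the projective line by the Moser--Trudinger inequality on the circle. We prove the sharp bound for projective spaces of every dimension, with its equality cases.

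All of this rests on Theorem \ref{th-moment}, which is proved one variable at a time, as in Knothe's proof of the Brunn--Minkowski inequality \cite{Kno}. Several ingredients are borrowed. Factoring a multivariate determinant along an ordering of the monomials goes back to Zakharyuta \cite{Zak}, and product bases of orthogonal polynomials for radial weights are classical \cite{DX}. Applying Jensen's inequality to the difference quotients of a monotone transport is a known way to treat logarithmic energies on the line \cite{CC} (see also \cite{LP}). Our integration by parts is the loop equation of random matrix theory \cite{Joh}. The new point is that the induction produces, on each line, a combination of logarithms of Hankel determinants of {\it all} sizes up to $d+1$. Its coefficients are nonnegative, and they are exactly those for which the first order terms cancel.

\section{Non Gaussian integrals and determinants}

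\subsection{Notation and definitions}

Let $n\geq2$ and $d\geq1$. We write $\vv_d(\x)=(\x^\alpha)_{\vert\alpha\vert=d}$ and
\[\ell=\ell(d):=\binom{n+d-1}{d},\qquad k:=\frac{n}{2d\ell},\qquad a:=1+\frac{2d}{n}.\]
The Euclidean unit ball is $\B$, its volume is $\omega_n$, and $\sigma$ is the uniform probability measure on the unit sphere. Ellipsoids are always centered at the origin. A {\it star body} is a set $\K=\{\varphi\leq1\}$, where $\varphi:\R^n\to\R$ is continuous, positive outside the origin, and $\varphi(\lambda\x)=\vert\lambda\vert\varphi(\x)$ for all real $\lambda$.

Let $g,h$ be continuous and positively homogeneous of degrees $q>0$ and $p\geq0$, with $g>0$ outside the origin. By \cite[\S2]{Las}, or by polar coordinates,
\begin{equation}\label{level}
\int_{\{g\leq1\}}h\,d\x\,=\,\frac{\int_{\R^n}h\exp(-g)\,d\x}{\Gamma(1+(n+p)/q)}\,=\,\frac{n\,\omega_n}{n+p}\int h\,g^{-(n+p)/q}\,d\sigma.
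\end{equation}

For a measure $\mu$ let $\M_d(\mu):=\int\vv_d\vv_d^T\,d\mu$. We write $\M_d(\K)$ when $\mu$ is the Lebesgue measure on $\K$, and we set
\[\Sp_d:=\M_d(\sigma),\qquad\si_0:=(\ell\,\Sp_d)^{-1},\qquad\kappa_{n,d}:=\omega_n(\det\si_0)^k.\]
The constant $\kappa_{n,d}$ is computed in Lemma \ref{lem-const}. By (\ref{level}), $\M_d(\B)=(\omega_n/a)\,\Sp_d$. The form $\vv_d^T\Sp_d^{-1}\vv_d$ is the sum of the squares of any $L^2(\sigma)$-orthonormal basis of the forms of degree $d$. So it is rotation invariant with mean $\ell$, that is,
\begin{equation}\label{round}
\vv_d(\x)^T\si_0\,\vv_d(\x)\,=\,\Vert\x\Vert^{2d}.
\end{equation}

For $\A\in{\rm GL}_n(\R)$ one has $\vv_d(\A\x)=\A_{[d]}\vv_d(\x)$ for a matrix $\A_{[d]}$ of determinant $(\det\A)^{d\ell/n}$. We call $\si$ {\it Gaussian} if $\si=\A_{[d]}^T\si_0\A_{[d]}$ for some $\A$, in which case $g_\si=\Vert\A\x\Vert^{2d}$. Equivalently, $\si^{-1}=\M_d(\mu)$ for a nondegenerate centered Gaussian measure $\mu$. Equivalently again, $\si^{-1}$ is a positive multiple of $\M_d(\K)$ for an ellipsoid $\K$. Finally, let
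\[V_d(\K)\,:=\,\omega_n\left(\frac{\det\M_d(\K)}{\det\M_d(\B)}\right)^{1/(a\ell)}.\]
Since $V_d(\A\K)=\vert\det\A\vert\,V_d(\K)$, this is the volume of any ellipsoid whose moment matrix has the same determinant as that of $\K$.

\subsection{The determinant inequality}

We begin with the geometric form of the result, which is proved in \S\ref{proof-moment}.

\begin{thm}\label{th-moment}
Let $\K\subset\R^n$ be a star body.

{\rm (a)} For every $d\geq1$ one has $\vol(\K)\leq V_d(\K)$, with equality if and only if $\K$ is an ellipsoid.

{\rm (b)} If $\K$ is not an ellipsoid, then $\vol(\K)<\liminf_{d\to\infty}V_d(\K)$.
\end{thm}

\begin{thm}\label{th-main}
For every positive definite $\ell\times\ell$ matrix $\si$,
\begin{equation}\label{main}
\frac{1}{\Gamma(1+\frac{n}{2d})}\int_{\R^n}\exp(-g_\si)\,d\x\,=\,\vol\{g_\si\leq1\}\,\leq\,\kappa_{n,d}\,(\det\si)^{-k},
\end{equation}
with equality if and only if $\si$ is Gaussian.
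\end{thm}

\begin{proof}
The set $\K:=\{g_\si\leq1\}$ is a star body. By (\ref{level}),
\[{\rm trace}(\si\,\M_d(\K))=\int_\K g_\si\,d\x=\vol(\K)/a.\]
The arithmetic-geometric mean inequality therefore gives
\[\ell\,\big(\det\si\,\det\M_d(\K)\big)^{1/\ell}\,\leq\,\vol(\K)/a,\]
with equality if and only if $\si^{-1}$ is proportional to $\M_d(\K)$. In particular, equality holds for the pair $(\si_0,\B)$. Dividing by this identity and using Theorem \ref{th-moment}(a), we get
\[\left(\frac{\det\si}{\det\si_0}\right)^{1/\ell}\leq\,\frac{\vol(\K)}{\omega_n}\left(\frac{V_d(\K)}{\omega_n}\right)^{-a}\leq\,\left(\frac{\vol(\K)}{\omega_n}\right)^{-2d/n},\]
which is (\ref{main}). Equality holds if and only if $\K$ is an ellipsoid and $\si^{-1}$ is proportional to $\M_d(\K)$, that is, if and only if $\si$ is Gaussian.
\end{proof}

Thus maximizing $\det\si$, under the constraint that $g_\si\leq1$ on a given set, amounts to minimizing a sharp upper bound on the volume of the enclosing sublevel set. No reverse inequality is possible when $d\geq2$, because the positive form $\sum_ix_i^{2d}$ has a singular positive semidefinite Gram matrix.

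\subsection{Arbitrary sets and entropy}

\begin{corollary}\label{cor-sets}
Let $\K\subset\R^n$ be measurable, with $\vol(\K)>0$ and $\int_\K\Vert\x\Vert^{2d}d\x<\infty$. Then $\vol(\K)\leq V_d(\K)$, with equality if and only if $\K$ is an ellipsoid up to a null set.
\end{corollary}

\begin{proof}
Let $\si:=\M_d(\K)^{-1}$, and choose $t>0$ so that $G:=\{g_\si\leq t\}$ has the same volume as $\K$. Then
\[\ell-{\rm trace}(\si\,\M_d(G))=\int_\K g_\si\,d\x-\int_Gg_\si\,d\x=\int_{\K\triangle G}\vert g_\si-t\vert\,d\x\,\geq\,0.\]
Hence $\det\M_d(G)\leq\det\M_d(\K)$, and the inequality is strict unless $\K\triangle G$ is null. Now apply Theorem \ref{th-moment}(a) to $G$.
\end{proof}

\begin{corollary}\label{cor-entropy}
Let $d\mu=f\,d\x$ be a probability measure on $\R^n$ with finite moments of degree $2d$. Then
\[-\int f\log f\,d\x\,\leq\,k\log\det\M_d(\mu)+\log\Big[(e/k)^{n/(2d)}\,\Gamma\Big(1+\frac{n}{2d}\Big)\,\kappa_{n,d}\Big],\]
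with equality if and only if $f$ is a.e. proportional to $\exp(-\Vert\A\x\Vert^{2d})$ for some $\A\in{\rm GL}_n(\R)$.
\end{corollary}

\begin{proof}
Let $\si:=\M_d(\mu)^{-1}$ and $g:=kg_\si$, so that $\int g\,d\mu=k\ell=n/(2d)$. By Gibbs' inequality,
\[-\int f\log f\,d\x\,\leq\,\frac{n}{2d}+\log\int\exp(-g)\,d\x,\]
with equality if and only if $f$ is proportional to $\exp(-g)$. Theorem \ref{th-main}, applied to $k\si$, gives the bound and shows that the equality condition is necessary. Conversely, let $f$ be proportional to $\exp(-\Vert\A\x\Vert^{2d})$. Then $\si$ is Gaussian and $g=c\Vert\A\x\Vert^{2d}$. Moreover $c=1$, because $\int\Vert\A\x\Vert^{2d}d\mu=n/(2d)$ by (\ref{level}). So both steps are equalities.
\end{proof}

\subsection{The Gaussian-like property}

For a positive definite form $g$ of degree $2d$, let $\mu_g$ be the probability measure with density proportional to $\exp(-kg)$. By (\ref{level}),
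\begin{equation}\label{mug}
\M_d(\mu_g)\,=\,\ell\;\frac{\int\vv_d\vv_d^T\,g^{-1-n/(2d)}\,d\sigma}{\int g^{-n/(2d)}\,d\sigma},
\end{equation}
and this is a positive multiple of $\M_d(\{g\leq1\})$. As computed in \cite[\S2]{Las}, $\nabla\theta_d(\si)=k\,\theta_d(\si)\,(\si^{-1}-\M_d(\mu_{g_\si}))$. So $\si$ is critical if and only if
\begin{equation}\label{like}
\M_d(\mu_{g_\si})\,=\,\si^{-1}.
\end{equation}

\begin{thm}\label{th-critical}
{\rm (a)} The function $\theta_d$ attains its maximum, and its maximizers are exactly the Gaussian matrices.

{\rm (b)} If $n=2$, then every solution of (\ref{like}) is Gaussian.

{\rm (c)} For every $n$, each Gaussian matrix has a neighborhood in which all solutions of (\ref{like}) are Gaussian.
\end{thm}

Part (a) restates Theorem \ref{th-main}. Parts (b) and (c) are proved in \S\ref{proof-critical}.

\begin{remark}\label{noconvex}
Let $n=d=2$ and $0<s\neq1$. In the basis $(x_1^2,x_1x_2,x_2^2)$, the Gaussian measure with covariance ${\rm diag}(s,1/s)$ has the moment matrix
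\[\M(s)=\begin{pmatrix}3s^2&0&1\\0&1&0\\1&0&3s^{-2}\end{pmatrix}.\]
The geometric mean of $\M(s)$ and $\M(1/s)$ has central entry $1$. Its upper right entry is $(8/(9c^2-1))^{1/2}<1$, where $c=(s^2+s^{-2})/2$. In a moment matrix these two entries coincide. So the geodesic midpoint of the maximizers $\M(s)^{-1}$ and $\M(1/s)^{-1}$ is not a maximizer, and $\log\theta_d$ is not geodesically concave.
\end{remark}

\section{Sublevel sets, resultants and heights}

In this section $d$ is an auxiliary parameter that tends to infinity. Let $\psi:=\Gamma'/\Gamma$ and $(s)_j:=s(s+1)\cdots(s+j-1)$, and put $\ell(i):=0$ for $i<0$. The next lemma is proved in \S\ref{proof-const}.

\begin{lemma}\label{lem-const}
One has $\kappa_{n,d}=\omega_n\,\ell^{-n/(2d)}(\det\Sp_d)^{-k}$, where
\begin{equation}\label{detS}
\det\Sp_d\,=\,\prod_{\vert\alpha\vert=d}\alpha!\ \prod_{0\leq j\leq d/2}\Big(2^d\,j!\,(n/2)_{d-j}\Big)^{\ell(d-2j-2)-\ell(d-2j)}.
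\end{equation}
Moreover,
\begin{equation}\label{kappa}
\lim_{d\to\infty}\kappa_{n,d}\,=\,\kappa_n\,:=\,\omega_n\exp\Big(\frac12\sum_{i=1}^n\big(\psi(i/2)-\psi(1/2)\big)\Big).
\end{equation}
\end{lemma}

For example, $\kappa_{n,1}=\omega_n$ and $\kappa_{2,d}=2\pi(d+1)^{-1/d}$.

\subsection{A bound by the resultant}

We use the following facts on the resultant of $n$ forms in $n$ variables \cite[Chapter 3]{CLO}. It is a polynomial with integer coefficients in the coefficients of the forms, and it is irreducible over $\C$. It vanishes exactly when the forms have a common zero in $\C^n\setminus\{0\}$. It is multiplicative in each form, and homogeneous in $F_i$ of degree $\prod_{j\neq i}\deg F_j$. It equals $1$ at $(x_1^{q_1},\ldots,x_n^{q_n})$, and for linear forms it is the determinant.

\begin{thm}\label{th-res}
Let $F=(F_1,\ldots,F_n)$ be real forms of degrees $q_1,\ldots,q_n\geq1$ with $\Res(F)\neq0$, and let $\Omega(F):=\{\x\in\R^n:\max_i\vert F_i(\x)\vert\leq1\}$. Then
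\begin{equation}\label{res}
\vol(\Omega(F))\ \vert\Res(F)\vert^{1/(q_1\cdots q_n)}\,\leq\,\kappa_n,
\end{equation}
and no smaller constant is valid for all degrees.
\end{thm}

Bean \cite{Bean} bounded the area for a single binary form in terms of its discriminant. That resultants govern the growth of determinants such as the one below is known from DeMarco and Rumely \cite{DR}; we give a direct argument for the estimate that we need.

\begin{proof}
The left side of (\ref{res}) does not change if an $F_i$ is replaced with one of its powers. So assume that all degrees equal $q$. The left side is then invariant under $F\mapsto\lambda F$. It is also lower semicontinuous in $F$, by Fatou's lemma, since $\{\max_i\vert F_i\vert=1\}$ is a null set. Hence we may assume that $F$ has integer coefficients.

As $\Res(F)\neq0$, the $F_i$ form a homogeneous system of parameters. So $\R[\x]$ is a free $\R[F]$-module, with a finite basis of monomials $\x^\beta$, $\beta\in\mathcal{B}$ \cite[\S2.3]{Stu}. For every $d$, the products
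\begin{equation}\label{basis}
F^\gamma\x^\beta,\qquad\gamma\in\N^n,\quad\beta\in\mathcal{B},\quad q\vert\gamma\vert+\vert\beta\vert=d,
\end{equation}
are thus a basis of the forms of degree $d$. Let $D(F)\neq0$ be the determinant of their coefficients. Keeping $\mathcal{B}$ fixed, we regard $D$ as an integer polynomial in the coefficients of an arbitrary system of degree $q$. Let $d$ be large, and let $r$ be the least value of $\vert\gamma\vert$ in (\ref{basis}), so that $r=d/q+O(1)$. We claim that
\begin{equation}\label{divides}
\Res^\nu\ \mbox{divides}\ D,\qquad\nu:=\binom{r+n-1}{n}.
\end{equation}

Let $F^\circ$ and $G$ be complex systems with $\Res(F^\circ)=0$. Choose linear coordinates in which $(1,0,\ldots,0)$ is a zero of $F^\circ$. This multiplies the determinant of any $\ell$ forms by a fixed nonzero constant. Dehomogenize by setting $\x=(1,\z)$. Each $F_i^\circ+\epsilon G_i$ lies in the ideal $(\z,\epsilon)$ of $\C[\z,\epsilon]$, so each product (\ref{basis}) built from $F^\circ+\epsilon G$ lies in $(\z,\epsilon)^r$. Its coefficient of $\z^\alpha$ is then divisible by $\epsilon^{r-\vert\alpha\vert}$ whenever $\vert\alpha\vert<r$. As $\sum_{\alpha\in\N^{n-1}}\max[0,r-\vert\alpha\vert]=\nu$, we get $D(F^\circ+\epsilon G)=O(\epsilon^\nu)$. For a generic point $F^\circ$ of the irreducible hypersurface $\{\Res=0\}$ and a generic $G$, the order of vanishing in $\epsilon$ is the multiplicity of $\Res$ as a factor of $D$. This proves (\ref{divides}).

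The polynomial $\Res$ is primitive, since it takes the value $1$ at an integer point. By Gauss's lemma, $D/\Res^\nu$ has integer coefficients, and therefore $\vert D(F)\vert\geq\vert\Res(F)\vert^\nu$.

Let $g$ be the sum of the squares of the forms (\ref{basis}). It has a positive definite Gram matrix with determinant $D(F)^2$. On the bounded set $\Omega(F)$ we have $g\leq c\,\ell$, with $c$ independent of $d$. So Theorem \ref{th-main} gives
\[\vol(\Omega(F))\,\leq\,(c\,\ell)^{n/(2d)}\,\kappa_{n,d}\,\vert\Res(F)\vert^{-2k\nu}.\]
As $d\to\infty$ we have $2k\nu=n\nu/(d\ell)\to q^{-n}$, and (\ref{res}) follows from (\ref{kappa}).

To see that $\kappa_n$ is optimal, let $F_i:=\prod_{j=1}^q\langle X_{ij},\x\rangle$, where the $X_{ij}$ are independent standard Gaussian vectors. Then $\Res(F)$ is the product of the $q^n$ determinants $\det(X_{1j_1},\ldots,X_{nj_n})$. The square of each one is distributed as a product of independent variables $\chi^2_1\cdots\chi^2_n$, and $\E\log\chi_i^2=\psi(i/2)+\log2$. Hence
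\[q^{-n}\,\E\log\vert\Res(F)\vert\,=\,\frac12\sum_{i=1}^n\big(\psi(i/2)+\log2\big).\]
By (\ref{level}), Jensen's inequality and rotation invariance, for any unit vector $\x$,
\[\E\log\vol(\Omega(F))\,\geq\,\log\omega_n-n\,\E\max_i\frac1q\log\vert F_i(\x)\vert.\]
By the law of large numbers in $L^1$, the last expectation tends to $\frac12(\psi(1/2)+\log2)$ as $q\to\infty$. So the expected logarithm of the left side of (\ref{res}) tends to $\log\kappa_n$.
\end{proof}

\subsection{A bound by the height}

By a {\it semipositive metric} we mean a continuous function $\varphi:\C^n\to\R$, positive outside the origin, such that $\log\varphi$ is plurisubharmonic, $\varphi(\bar\z)=\varphi(\z)$, and $\varphi(\lambda\z)=\vert\lambda\vert\varphi(\z)$ for all $\lambda\in\C$. Identify a real form $p$ of degree $d$ with its coefficient vector $\p\in\R^\ell$. The {\it height} of the projective space $\mathbb{P}^{n-1}_{\mathbb{Z}}$ for the metric $\varphi$ is given by the arithmetic Hilbert--Samuel formula
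\begin{equation}\label{height}
\hgt(\varphi)\,=\,\lim_{d\to\infty}\frac{n}{d\ell}\,\log\vol\{\p\in\R^\ell:\vert p\vert\leq\varphi^d\mbox{ on }\C^n\};
\end{equation}
see \cite[\S2.3.2]{Ber23}. The measure that $\varphi$ induces on the real points has total mass $\frac n2\vol\{\x\in\R^n:\varphi(\x)\leq1\}$.

Two standard facts are needed for the equality case only. Normalize $dd^c$ so that the measures below are probability measures on $\mathbb{P}^{n-1}(\C)$. The change of metric formula (\cite[Theorem A]{BB}, \cite[\S2.3.2]{Ber23}) states that
\begin{equation}\label{change}
\hgt(\varphi_1)-\hgt(\varphi)=\sum_{j=0}^{n-1}\int\log\frac{\varphi_1}{\varphi}\,(dd^c\log\varphi_1)^j\wedge(dd^c\log\varphi)^{n-1-j}.
\end{equation}
The domination principle \cite[Corollary 2.5]{BEGZ} states that if $\varphi_1\leq\varphi$ almost everywhere for $(dd^c\log\varphi)^{n-1}$, then $\varphi_1\leq\varphi$ everywhere.

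Every $\z\in\C^n$ can be written as $\z=\lambda(s\e_1+it\e_2)$, with $\vert\lambda\vert=1$, $s\geq t\geq0$, and $\e_1,\e_2$ real and orthonormal. The {\it Lie norm} is $L(\z):=s+t$. It is a norm on $\C^n$, and a semipositive metric.

\begin{thm}\label{th-height}
Every semipositive metric $\varphi$ satisfies
\begin{equation}\label{ht}
\vol\{\x\in\R^n:\varphi(\x)\leq1\}\,\leq\,\kappa_n\exp(-\hgt(\varphi)),
\end{equation}
with equality if and only if $\varphi(\z)=L(\A\z)$ for some $\A\in{\rm GL}_n(\R)$.
\end{thm}

In view of (\ref{change}), this is a sharp Moser--Trudinger trace inequality on $\mathbb{P}^{n-1}(\R)$ for the complex Monge--Amp\`ere energy.

\begin{proof}
Let $\K$ be the star body in (\ref{ht}). The set in (\ref{height}) lies in the ellipsoid $\{\p^T\M_d(\K)\p\leq\vol(\K)\}$, whose volume is $\omega_\ell\vol(\K)^{\ell/2}(\det\M_d(\K))^{-1/2}$. As $\log\omega_\ell=O(\ell\log\ell)=o(d\ell)$,
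\[\hgt(\varphi)\,\leq\,-k\log\det\M_d(\B)-ka\ell\,\log\frac{V_d(\K)}{\omega_n}+o(1).\]
The first term on the right tends to $\log(\kappa_n/\omega_n)$ by Lemma \ref{lem-const}, and $ka\ell\to1$. So Theorem \ref{th-moment} gives (\ref{ht}), with strict inequality unless $\K$ is an ellipsoid.

By (\ref{height}), $\hgt(\varphi\circ\A)=\hgt(\varphi)+\log\vert\det\A\vert$. It thus remains to treat the case $\K=\B$. With $\e_1,\e_2$ as above, let
\[f(\zeta):=\tfrac12(1+\zeta)\,\e_1+\tfrac i2(1-\zeta)\,\e_2,\qquad\zeta\in\C.\]
If $\vert\zeta\vert=1$, then $f(\zeta)$ is a unimodular multiple of a real unit vector. By the maximum principle, $\varphi\circ f\leq1$ on the unit disk. Taking $\zeta=(s-t)/(s+t)$ shows that $\varphi\leq L$.

The same argument shows that a form $p$ with $\vert p\vert\leq1$ on $\B$ satisfies $\vert p\vert\leq L^d$. By (\ref{round}) and the Cauchy--Schwarz inequality, this applies whenever $\p^T\si_0^{-1}\p\leq1$. That ellipsoid has volume $\omega_\ell(\det\si_0)^{1/2}$, so $\hgt(L)\geq\log(\kappa_n/\omega_n)$. Hence $L$ gives equality in (\ref{ht}).

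Finally, suppose that $\hgt(\varphi)=\hgt(L)$. With $\varphi_1=L$, all terms in (\ref{change}) are nonnegative, and so they vanish. The term $j=0$ and the domination principle give $L\leq\varphi$. Therefore $\varphi=L$.
\end{proof}

\section{Proofs}

We work in the affine chart $\x=(1,\z)$, $\z\in\R^m$, where $m=n-1$. Since we argue by induction, we define for all integers $m,d\geq0$
\[N(m,d):=\binom{m+d}{m},\qquad a(m,d):=1+\frac{2d}{m+1},\]
\[u_{m,d}(\z):=(1+\Vert\z\Vert^2)^{-d-(m+1)/2},\qquad c_m:=\int_{\R^m}u_{m,0}\,d\z.\]
Here $\R^0$ is a point of mass one. Observe that $u_{m,d}^{1/a(m,d)}=u_{m,0}$. Two positive functions are {\it comparable} if their ratio lies between two positive constants. Let $W(m,d)$ be the set of continuous functions on $\R^m$ that are comparable to $u_{m,d}$. For $w\in W(m,d)$, with $N=N(m,d)$ and $a=a(m,d)$, let
\[\Hk_d(w):=\Big(\int\z^{\alpha+\beta}\,w\,d\z\Big)_{\vert\alpha\vert,\vert\beta\vert\leq d},\qquad Q_{m,d}(w):=\frac{(\det\Hk_d(w))^{1/(aN)}}{\int w^{1/a}\,d\z}.\]

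If $h$ is even, continuous outside the origin and homogeneous of degree $-n$, then $\int h\,d\sigma=c_m^{-1}\int h(1,\z)\,d\z$. So by (\ref{level}), a star body $\K=\{\varphi\leq1\}$ satisfies
\begin{equation}\label{chart}
\frac{V_d(\K)}{\vol(\K)}\,=\,\frac{Q_{m,d}(w)}{Q_{m,d}(u_{m,d})},\qquad w(\z):=\varphi(1,\z)^{-n-2d}.
\end{equation}
Likewise $\Hk_d(u_{m,d})=c_m\Sp_d$. By (\ref{round}), every basis $(p_i)$ of the polynomials of degree at most $d$ that is orthonormal for the weight $u_{m,d}$ therefore satisfies
\begin{equation}\label{christoffel}
\sum_ip_i(\z)^2\,=\,\frac{N(m,d)}{c_m}\,(1+\Vert\z\Vert^2)^d.
\end{equation}
This also holds, trivially, when $m=0$ or $d=0$.

\subsection{An inequality on the line}

Fix $m,d\geq1$, let $a=a(m,d)$, and set
\[\pi_j:=\frac{N(m-1,d-j)}{N(m,d)},\qquad j=0,\ldots,d.\]
This is the proportion of the monomials of degree $d$ in $m+1$ variables whose last exponent is $j$. All variables have the same mean exponent, and so
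\begin{equation}\label{pi}
\frac{m}{m+d}=\pi_0\geq\cdots\geq\pi_d>0,\qquad\sum_j\pi_j=1,\qquad\sum_jj\,\pi_j=\frac{d}{m+1}.
\end{equation}
Let $u_*(t):=(1+t^2)^{-d-(m+1)/2}$, and let $W_*$ be the set of continuous functions on $\R$ that are comparable to $u_*$. For $w\in W_*$ and $0\leq j\leq d$, define
\[b_j(w):=\min\Big\{\int p^2\,w\,dt\::\:p\in\R[t]\mbox{ monic of degree }j\Big\},\]
\[\Phi(w):=\sum_{j=0}^d\pi_j\log b_j(w)-a\log\int w^{1/a}dt,\qquad\rho_w:=\frac{w^{1/a}}{\int w^{1/a}\,dt}.\]
By (\ref{pi}) we have $\sum_j\pi_j(2j+1)=a$. Hence $\Phi$ is unchanged when $w(t)$ is replaced with $c\,w(t/s)$, for any $c,s>0$.

We call $u\in W_*$ {\it balanced} if it is $C^1$, if $(1+\vert t\vert)\,u'/u$ is bounded, and if its orthonormal polynomials $P_0,\ldots,P_d$ satisfy
\begin{equation}\label{balanced}
\sum_{j=0}^d\pi_j\,P_j^2\,u\,=\,\rho_u.
\end{equation}
Both sides of (\ref{balanced}) have integral one, so it suffices that they be proportional.

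\begin{lemma}\label{lem-line}
Let $u\in W_*$ be balanced and let $w\in W_*$. Let $T$ be the increasing bijection of $\R$ that carries $\rho_u\,dt$ to $\rho_w\,dt$. For $s\neq t$ set
\[J(s,t):=\log\frac{T(s)-T(t)}{s-t}-\frac{1}{s-t}\int_t^s\log T'(\tau)\,d\tau,\]
and let $\delta:=\iint\min[J(s,t),1]\,\rho_u(s)\rho_u(t)\,ds\,dt$. Then
\[\Phi(w)-\Phi(u)\,\geq\,\max\,[\,0,\ \delta/\pi_0-1\,].\]
If $T$ is not affine, then $\Phi(w)>\Phi(u)$ and $\delta>0$.
\end{lemma}

\begin{proof}
Write $\rho:=\rho_u$. After multiplying by constants, $u=\rho^a$ and $w=\rho_w^a$. Both densities are comparable to $(1+\vert t\vert)^{-m-1}$. For each of them, the lighter of the two half-lines with endpoint $t$ has mass comparable to $(1+\vert t\vert)^{-m}$. Hence $1+\vert T(t)\vert$ is comparable to $1+\vert t\vert$, and $T'=\rho/(\rho_w\circ T)$ is continuous and comparable to $1$. So $\xi(t):=\int_0^t\log T'$ has a bounded continuous derivative, and
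\begin{equation}\label{transport}
w(T(t))\,T'(t)\,=\,u(t)\exp\big((1-a)\,\xi'(t)\big).
\end{equation}
The function $J$ is bounded and continuous. By Jensen's inequality it is nonnegative, and it vanishes identically only if $T$ is affine.

Let $1\leq r\leq d+1$. Heine's formula for the Hankel determinant of size $r$ reads
\[D_r(w):=b_0(w)\cdots b_{r-1}(w)=\frac{1}{r!}\int_{\R^r}\prod_{i<j}(t_i-t_j)^2\prod_iw(t_i)\,dt_1\cdots dt_r.\]
Let $\E_r$ be the expectation for the probability density $f_r$ on $\R^r$ proportional to $\prod_{i<j}(t_i-t_j)^2\prod_iu(t_i)$. With $\Lambda_r(s,t):=\sum_{j<r}P_j(s)P_j(t)$, one has, for bounded functions $h$ of one or two variables,
\begin{align}
\E_r\sum_ih(t_i)&=\int h(t)\,\Lambda_r(t,t)\,u(t)\,dt,\label{one}\\
\E_r\sum_{i\neq j}h(t_i,t_j)&=\iint h\,\big[\Lambda_r(s,s)\Lambda_r(t,t)-\Lambda_r(s,t)^2\big]u(s)u(t)\,ds\,dt.\label{two}
\end{align}
See \cite[Chapters 3 and 5]{Dei} for these three formulas. Sums over $i\neq j$ run over ordered pairs.

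Substitute $t_i\mapsto T(t_i)$ in Heine's formula and use (\ref{transport}). This gives
\[\frac{D_r(w)}{D_r(u)}\,=\,\E_r\exp\Big(\sum_{i\neq j}J(t_i,t_j)+Y_r\Big),\]
where
\[Y_r:=\sum_{i\neq j}\frac{\xi(t_i)-\xi(t_j)}{t_i-t_j}+(1-a)\sum_i\xi'(t_i).\]
So by Jensen's inequality,
\begin{equation}\label{jensen}
\log\frac{D_r(w)}{D_r(u)}\,\geq\,\E_r\sum_{i\neq j}J(t_i,t_j)+\E_rY_r.
\end{equation}

To compute $\E_rY_r$, consider the vector field $f_r\cdot(\xi(t_1),\ldots,\xi(t_r))$. Its divergence is
\[f_r\cdot\Big[\sum_{i\neq j}\frac{\xi(t_i)-\xi(t_j)}{t_i-t_j}+\sum_i\Big(\xi'+\xi\,\frac{u'}{u}\Big)(t_i)\Big],\]
and the bracket is bounded. This divergence has integral zero. Indeed, integrate it against a cutoff function that equals $1$ on the ball of radius $R$, vanishes outside the ball of radius $2R$, and has gradient $O(1/R)$. Since $\xi(t)=O(\vert t\vert)$, the result is bounded by a constant times the mass of $f_r$ outside the first ball, which tends to zero. As $u'/u=a\rho'/\rho$, we deduce from (\ref{one}) that
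\begin{equation}\label{loop}
\E_rY_r=-\E_r\sum_i\Big(a\,\xi'+\xi\,\frac{u'}{u}\Big)(t_i)=-a\int\frac{(\xi\rho)'}{\rho}\,\Lambda_r(t,t)\,u\,dt.
\end{equation}

We now combine all sizes $r$. Let $\pi_{d+1}:=0$ and $\lambda_r:=\pi_{r-1}-\pi_r$. These numbers are nonnegative by (\ref{pi}). Summation by parts and (\ref{balanced}) give
\[\sum_r\lambda_r\log D_r=\sum_j\pi_j\log b_j,\qquad\sum_r\lambda_r\,\Lambda_r(t,t)\,u(t)=\rho(t).\]
Hence by (\ref{loop}), $\sum_r\lambda_r\,\E_rY_r=-a\int(\xi\rho)'\,dt$. This is zero, because $\xi\rho=O(\vert t\vert^{-m})$ at infinity. So (\ref{jensen}) yields
\begin{equation}\label{deficit}
\Phi(w)-\Phi(u)\,\geq\,\sum_{r=1}^{d+1}\lambda_r\,\E_r\sum_{i\neq j}J(t_i,t_j)\,\geq\,0.
\end{equation}
If $T$ is not affine, then $J>0$ on a nonempty open set. In that case $\delta>0$, and the term $r=d+1\geq2$ in (\ref{deficit}) is positive, since $\lambda_{d+1}=\pi_d>0$.

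Finally, replace $J$ with $\min[J,1]$ in (\ref{deficit}) and apply (\ref{two}). The terms $\Lambda_r(s,t)^2$ subtract at most $\sum_rr\lambda_r=1$. For the other terms,
\begin{align*}
\sum_r\lambda_r\Lambda_r(s,s)\Lambda_r(t,t)\,u(s)u(t)&=\sum_{i,j}\min[\pi_i,\pi_j]\,P_i(s)^2P_j(t)^2\,u(s)u(t)\\
&\geq\,\rho(s)\rho(t)/\pi_0,
\end{align*}
because $\min[\pi_i,\pi_j]\geq\pi_i\pi_j/\pi_0$. Thus $\Phi(w)-\Phi(u)\geq\delta/\pi_0-1$.
\end{proof}

\subsection{Proof of Theorem \ref{th-moment}}\label{proof-moment}

\begin{proof}
We show by induction on $m$ that
\begin{equation}\label{induction}
Q_{m,d}(w)\,\geq\,Q_{m,d}(u_{m,d}),\qquad\forall d\geq0,\quad\forall w\in W(m,d).
\end{equation}
If $m=0$ or $d=0$, both sides equal $1$. So let $m,d\geq1$. Write $\z=(\y,t)$ with $\y\in\R^{m-1}$, and abbreviate $u:=u_{m,d}$, $N:=N(m,d)$, $a:=a(m,d)$.

{\it Step 1: the reference weight.} With $s:=(1+\Vert\y\Vert^2)^{1/2}$ we have $u(\y,t)=s^{-2d-m-1}u_*(t/s)$. Therefore
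\begin{equation}\label{fibre}
b_j(u(\y,\cdot))=b_j(u_*)\,u_{m-1,d-j}(\y),\qquad\Phi(u(\y,\cdot))=\Phi(u_*).
\end{equation}
Let $P_0,\ldots,P_d$ be the orthonormal polynomials of $u_*$. As $P_j$ has the parity of $j$, the function $\tilde P_j(\y,t):=s^jP_j(t/s)$ is a polynomial of total degree $j$. Its coefficient of $t^j$ is a nonzero constant. The integral $\int\tilde P_i\tilde P_j\,u(\y,t)\,dt$ vanishes if $i\neq j$, and equals $u_{m-1,d-j}(\y)$ if $i=j$.

For each $j$, let $(p_{ji})_i$ be a basis of the polynomials in $\y$ of degree at most $d-j$ that is orthonormal for $u_{m-1,d-j}$. The $N$ products $p_{ji}\tilde P_j$ then form a basis of the polynomials in $\z$ of degree at most $d$ that is orthonormal for $u$. Apply (\ref{christoffel}) in dimensions $m$ and $m-1$, at $\y=0$. We get
\[\sum_{j=0}^d\frac{N(m-1,d-j)}{c_{m-1}}\,P_j(t)^2\,=\,\frac{N}{c_m}\,(1+t^2)^d.\]
So $\sum_j\pi_jP_j^2u_*$ is proportional to $(1+t^2)^{-(m+1)/2}=u_*^{1/a}$. In other words, {\it $u_*$ is balanced}.

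{\it Step 2: removing one variable.} Let $w\in W(m,d)$ and $w_j(\y):=b_j(w(\y,\cdot))$. The function $w_j$ is continuous, as a ratio of Hankel determinants with continuous entries. Since $b_j$ is monotone and homogeneous in the weight, (\ref{fibre}) shows that $w_j\in W(m-1,d-j)$. We claim that
\begin{equation}\label{schur}
\det\Hk_d(w)\,\geq\,\prod_{j=0}^d\det\Hk_{d-j}(w_j),\qquad\mbox{with equality if }w=u.
\end{equation}
Group the monomials $\y^\beta t^j$ into blocks according to $j$. Then $\det\Hk_d(w)$ is the product of the determinants of the successive Schur complements. The $j$-th complement is the matrix of the quadratic form
\[p\ \mapsto\ \min_R\int\big(p(\y)\,t^j+R(\y,t)\big)^2\,w\,d\y\,dt,\qquad\deg p\leq d-j,\]
where $R$ has total degree at most $d$ and degree less than $j$ in $t$. Integrating first in $t$ shows that this form is at least $\int p^2w_j\,d\y$. When $w=u$ the lower bound is attained, by a constant multiple of $p\tilde P_j$. This proves (\ref{schur}).

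{\it Step 3: induction and H\"older's inequality.} Let $a_j:=a(m-1,d-j)=1+2(d-j)/m$ and $\tau_j:=\pi_ja_j/a$. By (\ref{pi}), $\sum_j\tau_j=1$. Using (\ref{schur}), the induction hypothesis and H\"older's inequality, in this order, we obtain
\[(\det\Hk_d(w))^{1/(aN)}\,\geq\,C\prod_{j=0}^d\Big(\int w_j^{1/a_j}\,d\y\Big)^{\tau_j}\,\geq\,C\int\prod_{j=0}^dw_j^{\pi_j/a}\,d\y,\]
where $C:=\prod_jQ_{m-1,d-j}(u_{m-1,d-j})^{\tau_j}$. When $w=u$ both inequalities are equalities. Indeed, by (\ref{fibre}) each $w_j$ is then a multiple of $u_{m-1,d-j}$, and each $w_j^{1/a_j}$ is a multiple of $u_{m-1,0}$.

Set $\Delta_d(\y):=\Phi(w(\y,\cdot))-\Phi(u_*)$. By the definition of $\Phi$,
\[\prod_jw_j(\y)^{\pi_j/a}\,=\,\exp\Big(\frac{\Phi(u_*)+\Delta_d(\y)}{a}\Big)\int w(\y,t)^{1/a}\,dt.\]
When $w=u$ we have $\Delta_d=0$, and this case shows that $C\exp(\Phi(u_*)/a)=Q_{m,d}(u)$. We have proved that
\begin{equation}\label{key}
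(\det\Hk_d(w))^{1/(aN)}\,\geq\,Q_{m,d}(u)\iint\exp\big(\Delta_d(\y)/a\big)\,w(\y,t)^{1/a}\,dt\,d\y.
\end{equation}
By Step 1 and Lemma \ref{lem-line}, $\Delta_d\geq0$. This gives (\ref{induction}), and so $\vol(\K)\leq V_d(\K)$ by (\ref{chart}). Ellipsoids give equality by the definition of $V_d$.

{\it Step 4: strictness.} Let $\K=\{\varphi\leq1\}$. Suppose that $t\mapsto\varphi(\x+t\e)^2$ is a polynomial of degree at most $2$ for all $\x,\e\in\R^n$. Letting $t\to\infty$ shows that its coefficient of $t^2$ is $\varphi(\e)^2$. So
\[\varphi(\x+\e)^2+\varphi(\x-\e)^2=2\varphi(\x)^2+2\varphi(\e)^2.\]
A continuous solution of the parallelogram identity is a quadratic form, and so $\K$ is an ellipsoid.

Now assume that $\K$ is not an ellipsoid. A rotation changes neither $\vol(\K)$ nor $V_d(\K)$, so we may assume that the above property fails for the last coordinate vector $\e$. The points $\x$ at which it fails form a nonempty open set, invariant under multiplication by nonzero scalars. Hence
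\[O:=\{\y\in\R^{m-1}:\ \varphi(1,\y,\cdot)^2\mbox{ is not a polynomial of degree at most }2\}\]
is open and nonempty, and so it has positive measure.

Take $w$ as in (\ref{chart}). Then $w^{1/a}=\varphi(1,\cdot)^{-n}$ and $u_*^{1/a}=(1+t^2)^{-n/2}$ do not depend on $d$. Neither do the map $T_\y$ and the number $\delta(\y)$ that Lemma \ref{lem-line} attaches to $u_*$ and $w(\y,\cdot)$. If $T_\y$ is affine, then $\varphi(1,\y,\cdot)^2$ is a quadratic polynomial. So for $\y\in O$ we have $\Delta_d(\y)>0$ and $\delta(\y)>0$. By (\ref{key}), $\vol(\K)<V_d(\K)$, which completes (a).

As $d\to\infty$, we have $a\to\infty$ and $a\pi_0\to2m/(m+1)<2$. Lemma \ref{lem-line} then gives $\liminf_d\Delta_d(\y)/a\geq\delta(\y)/2>0$ for every $\y\in O$. Part (b) follows from (\ref{chart}), (\ref{key}) and Fatou's lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th-critical}}\label{proof-critical}

\begin{proof}
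(b) Here $m=1$, $a=d+1$ and $\pi_j=1/(d+1)$, so that $\Phi=a\log Q_{1,d}$. Let $\si$ satisfy (\ref{like}), and let $\K:=\{g_\si\leq1\}$. The weight attached to $\K$ in (\ref{chart}) is $u(t):=g_\si(1,t)^{-(d+1)/d}$. It is smooth, and $(1+\vert t\vert)u'/u$ is bounded.

By (\ref{like}), the matrices $\M_d(\K)$ and $\Hk_d(u)$ are proportional to $\si^{-1}$. So the orthonormal polynomials of $u$ satisfy
\[\sum_jP_j(t)^2=\vv_d(1,t)^T\,\Hk_d(u)^{-1}\,\vv_d(1,t)=c\,g_\si(1,t)\]
for some $c>0$. Since $g_\si(1,t)\,u(t)=u(t)^{1/a}$, the weight $u$ is balanced. We may therefore apply Lemma \ref{lem-line} with $u$ as the source and $u_*$ as the target, which gives $\Phi(u_*)\geq\Phi(u)$. By (\ref{chart}), this means that $V_d(\K)\leq\vol(\K)$. By Theorem \ref{th-moment}(a), $\K$ is an ellipse, and so $\si$ is Gaussian.

(c) After a linear change of variables, it suffices to work near $\si_0$. Consider the smooth map $\mathcal{T}(g):=\vv_d^T\M_d(\mu_g)^{-1}\vv_d$ on positive definite forms of degree $2d$. If $\si$ satisfies (\ref{like}), then $g_\si$ is a fixed point of $\mathcal{T}$. By (a), every point of the manifold $\mathcal{Q}$ of $d$-th powers of positive definite quadratic forms is a fixed point.

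Restriction to the sphere identifies the forms of degree $2d$ with $\mathcal{H}_0\oplus\mathcal{H}_2\oplus\cdots\oplus\mathcal{H}_{2d}$, where $\mathcal{H}_i$ is the space of spherical harmonics of degree $i$. The tangent space of $\mathcal{Q}$ at $g_0:=\Vert\x\Vert^{2d}$ is $\mathcal{H}_0\oplus\mathcal{H}_2$. The orthogonal projection of $L^2(\sigma)$ onto the forms of degree $i$ has the Gegenbauer kernel $C_i^{n/2}(\langle\x,\y\rangle)$, which is the sum of the zonal harmonics of degrees $i,i-2,\ldots$ Differentiating (\ref{mug}) thus gives, on the sphere,
\[\mathcal{T}'(g_0)h\,(\x)=\frac1\ell\Big(1+\frac{n}{2d}\Big)\int C_d^{n/2}(\langle\x,\y\rangle)^2\,h(\y)\,d\sigma(\y)-\frac{n}{2d}\int h\,d\sigma.\]
By Dougall's linearization formula \cite[Theorem 6.8.2]{AAR}, $(C_d^{n/2})^2=\sum_{i=0}^d\beta_i\,C_{2i}^{n/2}$ with all $\beta_i>0$. So for $1\leq j\leq d$, the operator $\mathcal{T}'(g_0)$ acts on $\mathcal{H}_{2j}$ as the scalar $\ell^{-1}(1+\frac{n}{2d})(\beta_j+\cdots+\beta_d)$. This scalar decreases strictly with $j$. It equals $1$ for $j=1$, because $\mathcal{T}$ fixes $\mathcal{Q}$ pointwise.

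Hence $I-\mathcal{T}'(g_0)$ is invertible on $E:=\bigoplus_{j=2}^d\mathcal{H}_{2j}$. By the implicit function theorem, the $E$-component of the equation $g=\mathcal{T}(g)$ defines near $g_0$ a manifold of the same dimension as $\mathcal{Q}$. Locally it contains $\mathcal{Q}$, and so the two coincide near $g_0$. Thus a solution $\si$ of (\ref{like}) close to $\si_0$ has $g_\si\in\mathcal{Q}$, and then (\ref{like}) shows that $\si$ is Gaussian.
\end{proof}

\subsection{Proof of Lemma \ref{lem-const}}\label{proof-const}

\begin{proof}
Consider the scalar product $[p,q]:=p(\partial)q$ on forms of a given degree. The monomials are orthogonal, with $[\x^\alpha,\x^\alpha]=\alpha!$, and the adjoint of multiplication by $\Vert\x\Vert^2$ is the Laplacian. Let $h$ be a harmonic form of degree $i=d-2j$. Then $[h,h]=2^i(n/2)_i\int h^2d\sigma$ by \cite[Theorem 5.14]{ABR}. The Laplacian of $\Vert\x\Vert^{2r}h$ is $4r(r+i-1+n/2)\Vert\x\Vert^{2r-2}h$. Therefore
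\[\big[\Vert\x\Vert^{2j}h,\Vert\x\Vert^{2j}h\big]\,=\,2^d\,j!\,(n/2)_{d-j}\int h^2\,d\sigma.\]
The spaces $\Vert\x\Vert^{2j}\mathcal{H}_{d-2j}$ have dimensions $\ell(d-2j)-\ell(d-2j-2)$. They span the forms of degree $d$, and they are mutually orthogonal for both scalar products. Comparing the two Gram determinants of the monomials gives (\ref{detS}).

Let $\eta(s):=s\log s$. By Stirling's formula, uniformly for $0\leq r\leq d$, both $\log r!$ and $\log(n/2)_r$ equal $r(\log d-1)+d\,\eta(r/d)+O(\log d)$. The terms $r(\log d-1)$ cancel in (\ref{detS}). Let $U$ have density $(n-1)s^{n-2}$ on $[0,1]$. As $d\to\infty$, the law of $1-\alpha_1/d$, for a uniformly chosen $\alpha$, tends to that of $U$. So does the law of $(d-2j)/d$, when $j$ is weighted by $\dim\mathcal{H}_{d-2j}$. Hence
\[-\frac{\log\det\Sp_d}{d\ell}\ \to\ \E\Big[\log2+\eta\Big(\frac{1-U}{2}\Big)+\eta\Big(\frac{1+U}{2}\Big)\Big]-n\,\E\,\eta(1-U).\]
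The bracket equals $\sum_{i\geq1}U^{2i}/(2i(2i-1))$. Moreover $\E U^{2i}=(n-1)/(2i+n-1)$, and $-n\,\E\,\eta(1-U)=\psi(n+1)-\psi(2)$. Summing the series by partial fractions, we find that $\log(\kappa_{n,d}/\omega_n)$ tends to
\[A_n:=\frac n2\big(\psi(n+1)-\psi(2)\big)+\frac14\Big(n\,\psi(1)-(n-1)\,\psi\big(\tfrac12\big)-\psi\big(\tfrac{n+1}{2}\big)\Big).\]
This expression vanishes for $n=1$. The duplication formula $2\psi(n)=\psi(\frac n2)+\psi(\frac{n+1}{2})+2\log2$ gives $A_n-A_{n-1}=\frac12(\psi(\frac n2)-\psi(\frac12))$, and (\ref{kappa}) follows.
\end{proof}

\end{document}
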